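# Database Repairs as Projections of Preferred Extensions for Every Fixed Set of Integrity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahmood, Virtema, Barlag and Ngonga Ngomo relate subset repairs under denial constraints and local-as-view tuple-generating dependencies to preferred extensions of argumentation frameworks with collective attacks (SETAFs). They leave more expressive constraints open. We treat every fixed set of generic first-order integrity constraints, including arbitrary disjunctive tuple-generating dependencies (TGDs). We construct, in polynomial time, a plain Dung framework without self-attacks whose preferred extensions, projected to the facts, are precisely the repairs.

The projection is necessary. If the repairs themselves must be preferred extensions, a SETAF may need exponentially many attacks. This happens for one full TGD, and also for denial constraints with one inclusion dependency. The equality stated in the earlier work fails on a database with three facts. We prove it when denial constraints have at most two atoms.

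For a database with $N$ facts, our framework has at most $N!$ extensions per repair. One extension per repair suffices for denial constraints with full TGDs. In contrast, for a fixed full TGD and inclusion dependency, no polynomial-size translation achieves $2^{o(N/\log^2N)}$ extensions per repair unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

## 1 Introduction

Data collected from several sources often violates the *integrity constraints* (ICs) it is meant to satisfy. Some ICs forbid combinations of facts. Examples are functional dependencies (FDs), equality-generating dependencies (EGDs) and denial constraints (DCs). Others demand further facts. Examples are inclusion dependencies (IDs), local-as-view TGDs (LTGDs) and general TGDs. A standard response to a violation is to reason over the *repairs*, the maximal consistent subsets of the database.

Dung's argumentation frameworks (AFs) [8] describe conflict and defense by a directed graph. SETAFs [16] also let sets of arguments attack. Mahmood, Virtema, Barlag and Ngonga Ngomo [15] translate a database with a fixed set of DCs and LTGDs into a SETAF in polynomial time. Their main theorem states that the preferred extensions of this SETAF equal the repairs. They ask about more expressive ICs, and expect that even full TGDs call for a formalism in which sets attack sets. They also ask whether their self-attacking arguments can be avoided.

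In this paper, we cover the entire hierarchy of ICs considered in [15]. Our extensions may contain auxiliary arguments, and a repair is read off by discarding them. In this sense, **every fixed set of ICs has a polynomial-time translation to plain AFs without self-attacks** (Theorem 9). The idea is to let an extension describe a maximal *chain* of consistent subsets. The last member of such a chain is a repair.

Our second contribution determines when a closer correspondence is possible. We call a translation *exact* if extensions and repairs are equal. We call it *invertible* if each repair has one extension and a small circuit computes that extension from the repair. The translation of [15] is not exact in general (Example 3), and no polynomial-size translation for its class of ICs can be (Theorem 13). So the projection is needed even for that class. Table 1 summarizes the results.

| ICs | Exact | Invertible | Up to projection |
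|---|---|---|---|
| DCs | yes [3] | yes | yes |
| binary DCs + linear ICs (includes FDs + LTGDs) | yes (Thm. 11) | yes | yes |
| full TGDs, with or without DCs | no (Thm. 14) | yes (Thm. 12) | yes |
| EGDs + IDs; DCs + LTGDs | no (Thm. 13) | no† (Thm. 19) | yes (Thm. 9) |
| full TGDs + IDs; full disjunctive TGDs; all ICs | no (Thm. 14) | no‡ (Thm. 18) | yes (Thm. 9) |

*Table 1. "Yes" means that every fixed set of such ICs has a polynomial-time translation. "No" means that some fixed set has no polynomial-size translation to SETAFs. Entry † assumes $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and entry ‡ assumes $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$.*

**Related Work.** Bienvenu and Bourgaux [3] give the exact translation for DCs. The case of FDs and IDs is treated in [14], and the converse direction in [13]. For universal constraints, Bienvenu and Bourgaux [4] characterize symmetric-difference repairs by a conflict hypergraph whose edges have unbounded size. Every non-empty finite antichain of finite sets is the set of preferred extensions of a SETAF [10]. Exact translations therefore always exist, and the question is their size.

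Comparing extensions up to projection is customary in translations between argumentation semantics [11]. Liberatore [12] studies the additional demand of a bijection for default logics. Our invertible translations adapt the model-preserving reductions of Cadoli et al. [5].

**Prior Work.** We take from [14, 15] the idea of expressing a dependency by an auxiliary attacker that the supporting facts defeat. Example 3 concerns only the combination of DCs and LTGDs in [15, Section 3.3]. It does not affect the translations there for DCs alone, LTGDs alone, or FDs with IDs, nor the complexity results.

## 2 Preliminaries

We use the non-uniform classes $\mathrm{P/poly}$ and $\mathrm{NP/poly}$. The inclusion $\mathrm{NP}\subseteq\mathrm{P/poly}$ implies $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, which collapses the polynomial hierarchy [20]. Logarithms have base 2.

**Databases and Integrity Constraints.** A *database* $\mathcal T$ is a finite set of facts, and $N=|\mathcal T|$. As in [15], a generic first-order *IC* is a sentence
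$$\forall\mathbf x\Big(\alpha(\mathbf x)\wedge\beta(\mathbf x)\to\bigvee_{i=1}^r\exists\mathbf y_i\,\psi_i(\mathbf x,\mathbf y_i)\Big).$$
Here $\alpha$ and the $\psi_i$ are non-empty conjunctions of relational atoms, and $\beta$ is a Boolean combination of equalities. Every variable of $\mathbf x$ occurs in $\alpha$. We omit the universal quantifiers.

An IC is a *DC* if $r=0$. A DC is *binary* if $\alpha$ has at most two atoms. An *EGD* $\alpha\to x=y$ can be written as a DC. Keys and FDs are special (conjunctions of) EGDs with two atoms. An IC with $r\ge1$ and no $\beta$ is a *disjunctive TGD*, and it is a *TGD* if $r=1$. An IC is *full*, or *universal*, if it has no existential variables. It is *linear* if $\alpha$ is one atom. An *LTGD* is a linear TGD, and an *ID* is an LTGD with one atom on the right.

For a finite set $B$ of ICs, a subset of $\mathcal T$ is *consistent* if it satisfies $B$. The empty set is always consistent. We write $\mathrm{repairs}(\mathcal D)$ for the set of maximal consistent subsets, where $\mathcal D=\langle\mathcal T,B\rangle$. Throughout, $B$ and its schema are fixed, so consistency is decidable in polynomial time.

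**Set-Based Argumentation.** A *SETAF* is a pair $\mathcal S=(A,R)$ with $A$ finite and $R\subseteq2^A\times A$. Its *size* is $|A|+\sum_{(S,a)\in R}(|S|+1)$. It is an *AF* if every attacking set $S$ is a singleton. We write $(b,a)$ for $(\{b\},a)$. An attack $(S,a)$ with $a\in S$ is a *self-attack*.

A set $E\subseteq A$ *attacks* $a$ if $(S,a)\in R$ for some $S\subseteq E$. It *defends* $a$ if it attacks a member of $S$ for every $(S,a)\in R$. It is *conflict-free* if it attacks none of its members, and *admissible* if it also defends all of them. The maximal admissible sets are the *preferred extensions*, and $\mathrm{pref}(\mathcal S)$ denotes their set. The following facts are standard.

**Lemma 1.** *In every SETAF:*

1. *If $E_1,\dots,E_r$ are admissible and none attacks a member of another, their union is admissible.*
2. *Each of two distinct preferred extensions attacks a member of the other.*

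*Proof.* (1) The union defends its members. Suppose it includes $S\cup\{a\}$ for an attack $(S,a)$, with $a\in E_i$. Then $E_i$ attacks some $b\in S$. This $b$ lies neither in $E_i$ nor in another $E_j$, a contradiction.

(2) The union of distinct preferred extensions $E,E'$ is not admissible. By (1) and symmetry, we may assume that there is an attack $(S,a)$ with $S\subseteq E$ and $a\in E'$. Since $E'$ defends $a$, it attacks a member of $S$. ∎

**Definition 2.** A SETAF $\mathcal S=(A,R)$ with $\mathcal T\subseteq A$ *represents* $\mathcal D=\langle\mathcal T,B\rangle$ if
$$\{E\cap\mathcal T\mid E\in\mathrm{pref}(\mathcal S)\}=\mathrm{repairs}(\mathcal D).$$
Its *multiplicity* is the largest number of preferred extensions with the same projection $E\cap\mathcal T$.

A *translation* for $B$ assigns a representation to every $\mathcal T$. It is *exact* if always $\mathrm{pref}(\mathcal S)=\mathrm{repairs}(\mathcal D)$. It is *invertible* if the multiplicity is always 1 and, for each $\mathcal T$, a Boolean circuit of size polynomial in $N$ maps each repair to its extension. Sets are encoded as characteristic vectors.

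Exact translations of polynomial size are invertible. In any representation, a fact lies in some (every) repair iff it lies in some (every) preferred extension.

## 3 Translating Arbitrary ICs to Argumentation Frameworks

We first show why collective conflicts and supports cannot simply be put together. Section 3.1 shows that binary conflicts cause no such difficulty. Section 3.2 then reduces all ICs to binary conflicts and supports.

**Example 3.** Let $\mathcal T$ consist of $a=\mathsf F_1(0)$, $b=\mathsf F_2(0)$ and $c=\mathsf F_3(0)$. Take the ICs
$$\neg(\mathsf F_1(x)\wedge\mathsf F_2(x)\wedge\mathsf F_3(x)),\qquad\mathsf F_2(x)\to\mathsf F_3(x),\qquad\mathsf F_3(x)\to\mathsf F_2(x).$$
The repairs are $\{a\}$ and $\{b,c\}$. For the DC, the SETAF of [15, Section 3.3] has the attacks $(\{b,c\},a)$, $(\{a,c\},b)$ and $(\{a,b\},c)$. For the IDs, it has self-attacking arguments $b',c'$ and the attacks $(b',b)$, $(c,b')$, $(c',c)$ and $(b,c')$.

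The set $\{a\}$ attacks nothing, so it does not defend $a$ against $\{b,c\}$. Thus the repair $\{a\}$ is not even admissible. ◁

### 3.1 Simulating Binary Conflicts and Supports

**Definition 4.** A *support system* $\Sigma$ consists of a finite set $V$, a set of *conflicts* and a set of *requirements*. A conflict is a two-element subset of $V$. A requirement is a pair $(v,\mathcal W)$, where $v\in V$ and $\mathcal W$ is a family of non-empty subsets of $V$.

A set $E\subseteq V$ is *feasible* if it includes no conflict and, for every requirement $(v,\mathcal W)$ with $v\in E$, includes some $W\in\mathcal W$.

The SETAF $\mathcal S_\Sigma$ has the arguments $V$ and three new arguments $\rho_0,\rho_1,\rho_2$ for each requirement $\rho$. Its attacks are:

- $(u,v)$ and $(v,u)$ for each conflict $\{u,v\}$;
- $(\rho_0,v)$, $(\rho_0,\rho_1)$, $(\rho_1,\rho_2)$ and $(\rho_2,\rho_0)$ for each $\rho=(v,\mathcal W)$;
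- $(W,\rho_j)$ for each $\rho=(v,\mathcal W)$, $W\in\mathcal W$ and $j\in\{0,1,2\}$.

This is the auxiliary attacker of [14, 15], with the familiar replacement of a loop by an odd cycle. There are no self-attacks. If all sets $W$ are singletons, then $\mathcal S_\Sigma$ is an AF. We express a requirement $(v,\{\{w_1\},\dots,\{w_r\}\})$ by saying that $v$ *needs one of* $w_1,\dots,w_r$.

**Lemma 5.** *The admissible sets of $\mathcal S_\Sigma$ are exactly the feasible sets of $\Sigma$.*

*Proof.* Suppose an admissible $E$ contains $\rho_j$, where $\rho=(v,\mathcal W)$ and indices are taken modulo 3. Then $E$ attacks $\rho_{j-1}$. So it contains $\rho_{j+1}$ or includes some $W\in\mathcal W$. Both cases contradict conflict-freeness. Hence every admissible set lies in $V$.

A set $E\subseteq V$ is conflict-free iff it includes no conflict. Each $v\in E$ counters the attacks from its conflict partners by itself. For $\rho=(v,\mathcal W)$, the set $E$ attacks $\rho_0$ iff it includes some $W\in\mathcal W$. There are no other attacks on $v$. ∎

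Next we adapt the usual encoding of satisfiability in AFs [7]. For a CNF formula $\Phi$, the *module* of $\Phi$ is the following support system. Its elements are the literals over the variables of $\Phi$ and a new element $\mathit{on}$. Complementary literals are in conflict, and every literal needs $\mathit{on}$. The element $\mathit{on}$ needs one of $z,\neg z$ for each variable $z$, and one of the literals of each clause. We identify an assignment with its set of true literals.

**Lemma 6.** *The feasible sets of the module of $\Phi$ are $\emptyset$ and the sets $\{\mathit{on}\}\cup\theta$, where $\theta$ is a total assignment satisfying $\Phi$.*

*Proof.* These sets are feasible. Conversely, a non-empty feasible set contains $\mathit{on}$. It therefore contains exactly one literal for each variable, and a literal from each clause. ∎

We obtain formulas from circuits by Tseitin's encoding [18]. It adds one variable per gate, clauses defining the gates, and a clause asserting the output. Each accepted input extends to exactly one satisfying assignment, and each rejected input to none.

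### 3.2 Simulating All ICs via AFs

A single module can test consistency. It cannot compare two consistent sets, since distinct total assignments are incomparable. We therefore use one module for each cardinality. A larger consistent set can then be recorded while the smaller one stays in place.

**Definition 7.** Let $\mathcal D=\langle\mathcal T,B\rangle$. For $0\le i\le N$, let $\Phi_i$ be the Tseitin encoding of a circuit that accepts exactly the consistent subsets of $\mathcal T$ with $i$ elements. These formulas use disjoint variables. We write $s^i$ for the input variable of $\Phi_i$ that stands for the fact $s$.

The system $\Sigma_{\mathcal D}$ is the disjoint union of the modules of $\Phi_0,\dots,\Phi_N$, together with:

- an element $s$ for each fact $s\in\mathcal T$, which needs one of $s^0,\dots,s^N$;
- a conflict $\{s^i,\neg s^j\}$ for all $s\in\mathcal T$ and $0\le i<j\le N$.

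We denote the AF $\mathcal S_{\Sigma_{\mathcal D}}$ by $\mathcal F_{\mathcal D}$.

The new conflicts force the recorded sets to be nested. Binary conflicts suffice because being a chain is a condition on pairs. This is the classical observation that the order complex of a poset is a flag complex.

**Example 8.** In Example 3, the maximal chains of consistent sets are $\emptyset\subset\{a\}$ and $\emptyset\subset\{b,c\}$. The first uses modules 0 and 1, and the second uses modules 0 and 2. The conflict $\{a^1,\neg a^2\}$ keeps them apart. Without the two IDs, there would be three repairs, each at the top of two maximal chains. ◁

**Theorem 9.** *Let $B$ be any fixed finite set of ICs and let $\mathcal D=\langle\mathcal T,B\rangle$. Then $\mathcal F_{\mathcal D}$ is an AF without self-attacks, is computable in polynomial time, and satisfies*
$$\mathrm{repairs}(\mathcal D)=\{E\cap\mathcal T\mid E\in\mathrm{pref}(\mathcal F_{\mathcal D})\}.$$
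*Its preferred extensions are in bijection with the maximal chains of consistent subsets of $\mathcal T$. Its multiplicity is at most $N!$.*

*Proof.* Consistency and cardinality are decidable in polynomial time. So the circuits, and hence $\mathcal F_{\mathcal D}$, can be built in polynomial time. All supporting sets are singletons, so we obtain an AF without self-attacks. By Lemma 5, its preferred extensions are the maximal feasible sets.

Let $E$ be feasible. By Lemma 6, its part in module $i$ is either empty or encodes a consistent set $M_i$ with $|M_i|=i$. In the second case, $M_i$ determines that part. If modules $i<j$ both have non-empty parts, avoiding the conflicts between them means exactly that $M_i\subseteq M_j$. The requirements of the facts say exactly that $E\cap\mathcal T\subseteq\bigcup_iM_i$.

A chain has at most one member of each cardinality. Hence feasible sets correspond bijectively to pairs $(\mathcal K,X)$, where $\mathcal K$ is a possibly empty chain of consistent sets and $X=E\cap\mathcal T$ is a subset of $\bigcup\mathcal K$. Two non-empty feasible parts of one module are comparable only if they are equal. Thus inclusion of feasible sets is componentwise inclusion of pairs. A pair is therefore maximal iff $\mathcal K$ is a maximal chain and $X=\bigcup\mathcal K$. This gives the bijection.

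A maximal chain is non-empty, because a consistent set exists. Its largest member $\bigcup\mathcal K$ is a repair, since a consistent proper superset could otherwise be appended. Conversely, every repair lies in a maximal chain and is its largest member. This proves the equation.

Finally, extend a maximal chain of consistent sets to a maximal chain of $2^{\mathcal T}$. The original chain is recovered by keeping the consistent members. Since $2^{\mathcal T}$ has $N!$ maximal chains, the bound follows. ∎

**Remark 10.** The proof applies to the maximal members of any non-empty set family given by a Boolean circuit. It thus covers any fixed first-order sentence, provided some subset of $\mathcal T$ satisfies it. It also covers symmetric-difference repairs under fixed universal constraints, when a candidate is encoded by the literals on which it agrees with $\mathcal T$ [4, Proposition 2].

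## 4 Closer Translations for Less Expressive ICs

For two families of ICs, the chains can be dispensed with.

### 4.1 Simulating Binary DCs and Linear ICs via SETAFs

The conflict in Example 3 has three facts. For binary DCs, the equality stated in [15] can be achieved. It also extends from LTGDs to linear ICs, which allow disjunction and built-in comparisons.

**Theorem 11.** *Every fixed set $B$ of binary DCs and linear ICs has an exact polynomial-time translation to SETAFs without self-attacks.*

*Proof.* We define a support system on $V=\mathcal T$. Each two-element set that violates a DC is a conflict. Each fact $s$ that violates a DC by itself gets the requirement $(s,\emptyset)$.

Now consider a linear IC and an assignment $h$ that satisfies $\beta$ and maps the atom $\alpha$ to a fact $s\in\mathcal T$. Add the requirement $(s,\mathcal W)$, where $\mathcal W$ consists of all sets $h'(\psi_i)\subseteq\mathcal T$ with $1\le i\le r$ and $h'$ extending $h$.

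For fixed $B$ this takes polynomial time. A set violates a binary DC iff a subset with at most two facts does. So the feasible sets are exactly the consistent sets, and Lemma 5 completes the proof. ∎

### 4.2 Simulating DCs and Full TGDs via AFs

For DCs with full TGDs, repairs can be recognized in polynomial time [17]. One module then suffices.

**Theorem 12.** *Every fixed set $B$ of DCs and full TGDs has an invertible polynomial-time translation to AFs without self-attacks.*

*Proof.* We recall the recognition procedure. For $X\subseteq\mathcal T$, the least superset $\mathrm{cl}(X)$ satisfying the full TGDs is computable in polynomial time. The set $X$ has a consistent superset within $\mathcal T$ iff $\mathrm{cl}(X)\subseteq\mathcal T$ and $\mathrm{cl}(X)$ satisfies the DCs. A consistent $\mathcal P$ is a repair iff this test fails for every $\mathcal P\cup\{s\}$ with $s\in\mathcal T\setminus\mathcal P$.

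Let $\Phi$ be the Tseitin encoding of a circuit accepting exactly the repairs. Take the AF of its module, and identify each fact with the positive literal of its input variable. Since a repair exists, $\Phi$ is satisfiable. By Lemmas 5 and 6, the preferred extensions are the sets $\{\mathit{on}\}\cup\theta$ with $\theta\models\Phi$. There is one for each repair, and it is obtained by evaluating the circuit. ∎

## 5 Limits of Translations to SETAFs

The lower bounds in this section allow collective attacks, self-attacks and auxiliary arguments. They concern the size of the framework, regardless of the time needed to find it.

### 5.1 Exact Translations

We first show that Theorem 11 fails for DCs with three atoms.

**Theorem 13.** *There is a set $B$ consisting of a key, an EGD with three atoms and an ID with the following property. For every $n\ge1$, there is a database with $8n+1$ facts such that every SETAF having all its repairs as preferred extensions has at least $2^n$ attacks.*

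*Proof.* We use one relation $\mathsf F$ of arity four, whose first attribute is a key. The other ICs are
$$\mathsf F(u,v,\_,\_)\wedge\mathsf F(v,w,\_,\_)\wedge\mathsf F(w,u,\_,\_)\to u=v,$$
$$\mathsf F(\_,\_,\_,y)\to\exists u,v,w\ \mathsf F(u,v,y,w),$$
where each underscore is a fresh variable. With indices $i\in\mathbb Z_{2n}$, the facts are
$$a=\mathsf F(\mathsf a,\mathsf x_0,*,*),\qquad x_i=\mathsf F(\mathsf x_i,l_i,i,i+1),$$
$$p_i=\mathsf F(i,\mathsf p,*,*),\qquad q_i=\mathsf F(i,\mathsf q,*,*),\qquad r_i=\mathsf F(i,\mathsf r,i+1,i+1).$$
Here $l_0=\mathsf x_n$, $l_n=\mathsf a$, and $l_i=*$ otherwise. A subset is consistent iff:

- it contains at most one of $p_i,q_i,r_i$ for each $i$;
- it does not include $\{a,x_0,x_n\}$;
- whenever it contains $x_i$, it contains $x_{i+1}$ or $r_i$.

Let $\sigma$ be one of the $4^n$ sets that choose one fact $\sigma_i\in\{p_i,q_i\}$ for each $i$. A consistent superset of $\sigma$ contains no $r_i$, so it contains all or none of the $x_i$. Hence $\sigma\cup\{a\}$ and $\sigma\cup\{x_i\mid i\in\mathbb Z_{2n}\}$ are repairs. By Lemma 1, the first attacks a member of the second. As the first is conflict-free, this gives an attack $(S,x_j)$ with $S\subseteq\sigma\cup\{a\}$.

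We claim that $S$ contains $\sigma_j,\dots,\sigma_{j+n-1}$. Suppose it omits $\sigma_{j+h}$, where $0\le h<n$. Consider
$$(\sigma\setminus\{\sigma_{j+h}\})\cup\{a,\ r_{j+h},\ x_j,\dots,x_{j+h}\}.$$
At most $n$ consecutive indices cannot include both $0$ and $n$, so this set is consistent. It extends to a repair that includes $S\cup\{x_j\}$. That repair is not conflict-free, a contradiction.

The attack thus determines $n$ of the $2n$ choices in $\sigma$, and so arises from at most $2^n$ sets $\sigma$. There are at least $4^n/2^n$ attacks. ∎

The next proof uses a reachability constraint. Bienvenu and Bourgaux [4, Example 2] use the same TGD to obtain conflicts of unbounded size.

**Theorem 14.** *Let $B$ consist of the full TGD $\mathsf G(x,y)\wedge\mathsf M(x)\to\mathsf M(y)$. For every $n\ge1$, there is a database with $6n+1$ facts such that every SETAF having all its repairs as preferred extensions has at least $2^n$ attacks.*

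*Proof.* Take disjoint layers $L_0=\{s\},L_1,\dots,L_n,L_{n+1}=\{t\}$, where each inner layer has two vertices. The database contains the $4n$ edges $\mathsf G(u,v)$ with $u\in L_i$ and $v\in L_{i+1}$. It also contains $\mathsf M(v)$ for all $v\ne t$.

Fix one of the $2^n$ paths $\pi=(w_0,\dots,w_{n+1})$ from $s$ to $t$, and put $W_j=\{w_j,\dots,w_{n+1}\}$. Obtain $\mathcal P_j$ from the database by deleting the $\mathsf M$-facts on $W_j$ and the edges that enter $W_j$ from outside.

The set $\mathcal P_j$ is consistent. Restoring any deleted fact forces an $\mathsf M$-fact on $W_j$, and then, along $\pi$, the absent fact $\mathsf M(t)$. So $\mathcal P_j$ is a repair for $0\le j\le n+1$.

Let $Z=\mathcal P_0\cup\mathcal P_1$. It has no $\mathsf M$-fact on $W_1$, and each of its edges ending in $W_1$ is an edge of $\pi$. Consequently, $\pi$ is the only path from $s$ to $t$ in $Z$, and
$$Z\setminus\{\mathsf G(w_{j-1},w_j)\}\subseteq\mathcal P_j\qquad(1\le j\le n+1).$$
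Since $\mathcal P_0\ne\mathcal P_1$, Lemma 1 gives an attack $(S,a)$ with $S\cup\{a\}\subseteq Z$. Every $\mathcal P_j$ is conflict-free, so $S\cup\{a\}$ contains every edge of $\pi$. It includes no other path from $s$ to $t$. Distinct paths therefore give distinct attacks. ∎

### 5.2 Encoding Propositional Formulas

For the remaining bounds, we store all formulas with $n$ variables in one database, as is usual in non-compilability proofs [5]. A *clause* is an ordered triple of literals over $z_1,\dots,z_n$, so there are $k=8n^3$ clauses. A *formula* is a set of clauses, encoded by $k$ bits. Let $\mathrm{Zero}_n$ and $\mathrm{One}_n$ be the sets of formulas with no and with exactly one satisfying assignment, respectively.

We use a ternary relation $\mathsf P$ and relations $\mathsf H,\mathsf D$ of arity seven. Write $\gamma$ for $\mathsf H(x_1,\dots,x_4,u,v,w)\wedge\bigwedge_{i=1}^4\mathsf P(x_i,y_i,y_i')$. Consider the ICs
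$$\begin{aligned}
\eta&:\ \gamma\to\mathsf P(u,v,w)&&\text{(a full TGD)},\\
\varepsilon&:\ \gamma\to v=w&&\text{(an EGD)},\\
\iota&:\ \mathsf P(x,y,z)\to\exists u,w\ \mathsf P(u,z,w)&&\text{(an ID)},\\
\delta&:\ \mathsf D(x,\mathbf u,\mathbf w)\wedge\mathsf P(x,y,z)\to\mathsf P(\mathbf u)\vee\mathsf P(\mathbf w)&&\text{(a full disjunctive TGD)}.
\end{aligned}$$
The database $\Gamma_n$ has the following $\mathsf P$-facts, which we name by their first components:

- $\mathsf P(g,0,1)$;
- $\mathsf P(\ell,i,i+1)$ for $1\le i\le n$ and $\ell\in\{z_i,\neg z_i\}$, where $n+1$ is read as $0$;
- $\mathsf P(c^+,*,*)$ and $\mathsf P(c^-,*,*)$ for each clause $c$.

We store a *rule* $v_1\wedge\dots\wedge v_4\Rightarrow v$ as the fact $\mathsf H(v_1,\dots,v_4,\mathbf t)$, where $\mathbf t$ is the tuple of $v$. For $v=\bot$ we use $\mathbf t=(\bot,0,1)$, which is not the tuple of a $\mathsf P$-fact. Shorter rules repeat a premise. For each $i$ and each clause $c=(\ell_1,\ell_2,\ell_3)$, the database $\Gamma_n$ stores
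$$z_i\wedge\neg z_i\Rightarrow\bot,\qquad c^+\wedge c^-\Rightarrow\bot,\qquad c^+\wedge\bar\ell_1\wedge\bar\ell_2\wedge\bar\ell_3\Rightarrow\bot,$$
where $\bar\ell$ is the literal complementary to $\ell$.

Finally, if $v$ is $g$ or a literal, $\Gamma_n$ contains a fact $\mathsf D(v,\mathbf t,\mathbf t')$. Here $\mathbf t,\mathbf t'$ list the one or two $\mathsf P$-tuples whose second component is the third component of $v$.

For a formula $\varphi$, let $\sigma_\varphi$ consist of all $\mathsf H$- and $\mathsf D$-facts, the facts $c^+$ for $c\in\varphi$, and the facts $c^-$ for $c\notin\varphi$.

**Lemma 15.** *Let $B$ be $\{\eta,\iota\}$, $\{\eta,\delta\}$ or $\{\varepsilon,\iota\}$. The consistent subsets of $\Gamma_n$ that include $\sigma_\varphi$ are $\sigma_\varphi$ itself and the sets $\sigma_\varphi\cup\{g\}\cup\theta$ with $\theta\models\varphi$.*

*Proof.* When all $\mathsf H$- and $\mathsf D$-facts are present, each of $\eta,\varepsilon$ enforces exactly the stored rules. Each of $\iota,\delta$ says that $g$ needs a literal of $z_1$, a literal of $z_i$ needs one of $z_{i+1}$ for $i<n$, and a literal of $z_n$ needs $g$.

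No further fact $c^\pm$ can be added to $\sigma_\varphi$. If anything else is added, then $g$ and exactly one literal of each variable must be added. The rules for the clauses then hold iff these literals satisfy $\varphi$. ∎

We also need a standard consequence of the Valiant–Vazirani theorem.

**Lemma 16.** *Suppose a language $L$ includes every $\mathrm{Zero}_n$ and is disjoint from every $\mathrm{One}_n$. If $L\in\mathrm{P/poly}$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$. If $L\in\mathrm{NP/poly}$, then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

*Proof.* By [19], there is a randomized polynomial-time map on CNF formulas with two properties. It always preserves unsatisfiability. It sends a satisfiable input to a uniquely satisfiable output with at least inverse polynomial probability. By Tseitin's encoding, we may assume that outputs have three literals per clause.

After polynomially many independent runs, a satisfiable input of length $l$ fails to yield any uniquely satisfiable output with probability below $2^{-l}$. So one choice of random bits works for all inputs of length $l$, and we take it as advice. An input is then unsatisfiable iff all its outputs lie in $L$. ∎

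### 5.3 The Number of Extensions per Repair

Two admissible sets that attack each other certify that there are at least two preferred extensions (cf. [9]). We need a short certificate for exponentially many.

A set $E$ *realizes* a pattern $b\in\{0,1\}^d$ on arguments $(a_1,\dots,a_d)$ if it contains $a_i$ whenever $b_i=1$ and attacks $a_i$ whenever $b_i=0$. A conflict-free set realizes at most one pattern on a given tuple. A family *shatters* a set of arguments if every pattern on that set is realized by some member.

The next lemma is an instance of a known Sauer–Shelah-type bound for partial functions [1, 2]. We include the proof.

**Lemma 17.** *Let a SETAF have $m\ge1$ arguments, and let $\lambda=\lceil\log 2m\rceil$. Every family of at least $2^k$ preferred extensions shatters a set of $\lfloor k/\lambda^2\rfloor$ arguments.*

*Proof.* We show by induction on $j$ that a family $\mathcal H$ of $h\ge(2m)^j$ preferred extensions shatters at least $2^j$ sets. For $j=0$, it shatters $\emptyset$.

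Let $j\ge1$. Write $\mathcal H_a^1$ for the members that contain $a$ and $\mathcal H_a^0$ for those that attack $a$. These two subfamilies are disjoint. Lemma 1 gives $\sum_a|\mathcal H_a^0||\mathcal H_a^1|\ge h(h-1)/2$, so some $a$ has $|\mathcal H_a^0||\mathcal H_a^1|\ge h(h-1)/(2m)$. Both factors are at most $h-1$, so both are at least $h/(2m)$.

By induction, each of the two subfamilies shatters at least $2^{j-1}$ sets, and none of these sets contains $a$. If both shatter $X$, then $\mathcal H$ shatters $X$ and $X\cup\{a\}$. So $\mathcal H$ shatters at least $2^j$ sets.

Now put $d=\lfloor k/\lambda^2\rfloor$ and $j=d\lambda$, so that $(2m)^j\le2^k$. If the largest shattered set has size $d'$, then $2^{d\lambda}\le(m+1)^{d'}\le2^{d'\lambda}$. Hence $d'\ge d$, and subsets of shattered sets are shattered. ∎

**Theorem 18.** *Let $B$ be $\{\eta,\iota\}$ or $\{\eta,\delta\}$. If $B$ has a polynomial-size translation of multiplicity $2^{o(N/\log^2N)}$, then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

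*Proof.* Extend $\Gamma_n$ by facts $\mathsf P(u_j,*,*)$ and $\mathsf P(v_j,*,*)$ and rules $u_j\wedge v_j\Rightarrow g$, for $1\le j\le k$. Add the new rules to $\sigma_\varphi$. The resulting database has $N=\Theta(k)$ facts. Lemma 15 gives the following.

- If $\varphi\in\mathrm{Zero}_n$, exactly $2^k$ repairs include $\sigma_\varphi$. They omit $g$ and choose one of $u_j,v_j$ for each $j$.
- If $\varphi\in\mathrm{One}_n$, exactly one repair includes $\sigma_\varphi$. It contains $g$, the satisfying assignment and all $u_j,v_j$.

Let $\mathcal S_n$ be the representation of this database, with $m$ arguments. Put $\lambda=\lceil\log2m\rceil$ and $d=\lfloor k/\lambda^2\rfloor$. Since $m$ is polynomial in $N$, we have $d=\Omega(N/\log^2N)$. For large $n$, the multiplicity of $\mathcal S_n$ is therefore at most $2^{d-1}$. The finitely many other $n$ can be handled by a table.

For a $d$-tuple $\mathbf a$ of arguments, call a pattern *available* for $(\varphi,\mathbf a)$ if some admissible superset of $\sigma_\varphi$ realizes it on $\mathbf a$.

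If $\varphi\in\mathrm{Zero}_n$, at least $2^k$ preferred extensions include $\sigma_\varphi$. By Lemma 17, there is a tuple for which all patterns are available.

If $\varphi\in\mathrm{One}_n$, at most $2^{d-1}$ preferred extensions include $\sigma_\varphi$. Every available pattern is realized by one of them, since each admissible set extends to a preferred one. So for every tuple, at most half of the patterns are available.

Choose $r=k+d\lambda+1$ patterns independently and uniformly. The probability that all are available for some $(\varphi,\mathbf a)$ with $\varphi\in\mathrm{One}_n$ is at most $2^km^d2^{-r}<1$. Fix patterns for which this does not happen, and take them as advice together with $\mathcal S_n$.

On input $\varphi$, guess a tuple $\mathbf a$ and $r$ sets of arguments. Accept if these sets are admissible, include $\sigma_\varphi$, and realize the respective patterns on $\mathbf a$. The checks take polynomial time. The procedure accepts all of $\mathrm{Zero}_n$ and nothing in $\mathrm{One}_n$, so Lemma 16 applies. ∎

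Since $N!\le2^{N\log N}$, the exponent in Theorem 9 is optimal up to a factor $O(\log^3N)$, unless the polynomial hierarchy collapses.

### 5.4 Invertible Translations

It remains to treat EGDs with IDs. By Lemma 1, admissible sets that are pairwise compatible are jointly compatible. Consistent sets need not have this property.

**Theorem 19.** *The set $B=\{\varepsilon,\iota\}$ has an invertible polynomial-size translation if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* Recognizing repairs is in coNP. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, it has polynomial-size circuits, and the construction of Theorem 12 applies.

For the converse, take three copies of $\Gamma_n$ with disjoint constants. Add the rule $g^1\wedge g^2\wedge g^3\Rightarrow\bot$, where $g^i$ is the fact $g$ of copy $i$. Consider the representation of this database. Let $e$ be the circuit that maps repairs to their extensions. On other inputs, $e$ outputs some set of arguments about which we assume nothing.

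Let $\varphi_1,\varphi_2,\varphi_3\in\mathrm{Zero}_n\cup\mathrm{One}_n$. Let $\sigma$ consist of the new rule and of $\sigma_{\varphi_i}$ in copy $i$, for each $i$. If $\varphi_i$ has the satisfying assignment $\theta_i$, put $M_i=\sigma\cup\{g^i\}\cup\theta_i$, with $\theta_i$ taken in copy $i$.

A set $I$ of indices of satisfiable formulas *passes* if each $e(M_i)$ with $i\in I$ is an admissible superset of $M_i$, and $\bigcup_{i\in I}e(M_i)$ is admissible. Given the three formulas and the $\theta_i$ for $i\in I$, a circuit of some polynomial size $s(n)$ tests this. We make three observations, using Lemma 15.

1. *If only $\varphi_i$ is satisfiable, then $\{i\}$ passes.* Indeed, $M_i$ is a repair.
2. *If exactly $\varphi_i,\varphi_j$ are satisfiable and $\{i\},\{j\}$ pass, then $\{i,j\}$ passes.* The only repair including $\sigma$ is $M_i\cup M_j$, so only one preferred extension includes $\sigma$. Both $e(M_i)$ and $e(M_j)$ lie in it. Their union is therefore conflict-free, and hence admissible.
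3. *If all three formulas are satisfiable, some pair fails.* Otherwise $e(M_1)\cup e(M_2)\cup e(M_3)$ is admissible by Lemma 1. Some repair then contains $g^1,g^2,g^3$ and the new rule, which violates $\varepsilon$.

**Claim.** For all distributions $\nu$ on $\mathrm{Zero}_n$ and $\mu$ on $\mathrm{One}_n$, some circuit $C$ of size at most $s(n)$ has $\Pr_\nu[C=1]-\Pr_\mu[C=1]\ge1/9$.

*Proof of Claim.* Suppose not. Draw the three formulas independently, each from $\mu$ or $\nu$, and those indexed by $I$ from $\mu$. Changing the distribution of one $\varphi_h$ with $h\notin I$ from $\nu$ to $\mu$ raises the probability that $I$ fails by less than $1/9$. This holds because, once the other two formulas and the $\theta_i$ for $i\in I$ are fixed, the test is a circuit of size at most $s(n)$ in $\varphi_h$.

By (1), each of $\{1\}$ and $\{2\}$ thus fails with probability below $1/9$ under $(\mu,\mu,\nu)$. By (2), the pair $\{1,2\}$ fails there with probability below $2/9$. Under $(\mu,\mu,\mu)$, it therefore fails with probability below $1/3$. The same holds for the other two pairs, which contradicts (3). ■

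Consider the finite zero-sum game in which one player picks a circuit $C$ of size at most $s(n)$. The other picks $(\varphi,\psi)\in\mathrm{Zero}_n\times\mathrm{One}_n$, and the payoff is $C(\varphi)-C(\psi)$. By the claim and the minimax theorem, some distribution on circuits has $\mathbb E\,C(\varphi)-\mathbb E\,C(\psi)\ge1/9$ for all such pairs.

By Hoeffding's inequality and a union bound, there are $O(k)$ circuits whose average is within $1/20$ of this expectation on each of the $2^k$ formulas. A threshold on their sum separates $\mathrm{Zero}_n$ from $\mathrm{One}_n$. Lemma 16 gives $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎

## 6 Concluding Remarks

**Overview.** The hierarchy in [15, Figure 1], which follows [6], has twelve classes: keys, FDs, EGDs, DCs, IDs, LTGDs, full TGDs, TGDs, full disjunctive TGDs, disjunctive TGDs, universal constraints and all ICs. Our results classify their combinations.

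**Corollary 20.** *Let $\mathcal L$ be a union of some of these classes.*

1. *Every finite $B\subseteq\mathcal L$ has a polynomial-time translation to AFs without self-attacks.*
2. *Every finite $B\subseteq\mathcal L$ has an exact polynomial-size translation iff $\mathcal L$ contains only DCs, or only FDs and LTGDs.*
3. *Assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. Every finite $B\subseteq\mathcal L$ has an invertible polynomial-size translation iff $\mathcal L$ contains only DCs and full TGDs, or only FDs and LTGDs.*

*Proof.* The positive statements follow from [3] and Theorems 9, 11 and 12. A union excluded in (2) includes all full TGDs, or all EGDs and IDs. So Theorem 14 or 13 applies. A union excluded in (3) includes $\{\eta,\delta\}$, $\{\eta,\iota\}$ or $\{\varepsilon,\iota\}$. So Theorem 18 or 19 applies. ∎

**Discussion and Future Work.** We leave two questions open. First, Theorem 19 uses the circuit that computes an extension from its repair. We do not know whether DCs with LTGDs admit polynomial-size translations of multiplicity 1 without such a circuit. Second, a polylogarithmic gap remains between the exponents in Theorems 9 and 18.
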